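\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\calA}{{\cal A}}
\newcommand{\calB}{{\cal B}}
\newcommand{\calG}{{\cal G}}
\newcommand{\calI}{{\cal I}}
\newcommand{\calL}{{\cal L}}
\newcommand{\calT}{{\cal T}}
\newcommand{\calX}{{\cal X}}
\newcommand{\calY}{{\cal Y}}
\newcommand{\calZ}{{\cal Z}}
\newcommand{\QM}{Q_{\rm M}}
\newcommand{\QE}{Q_{\rm E}}
\newcommand{\CM}{C_{\rm M}}
\newcommand{\Cs}{C_{\rm s}}
\newcommand{\Pe}{P_{\rm e}}
\allowdisplaybreaks

\begin{document}
\title{The Wiretap Channel with a Finite--State Wiretapper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the discrete memoryless wiretap channel, with no key and no feedback, when the legitimate decoder and the wiretapper are both finite--state machines, with $s$ and $S\ge s$ bits of memory, respectively. Leakage is measured by the mutual information between the message and the state of the wiretapper. Our first main result is that secure communication is possible if and only if the main channel is not a degraded version of the wiretapper's channel. This includes channels whose ordinary secrecy capacity is zero. It holds for all message distributions, needs no computational assumption, and allows $S$ to be exponential in $s$. For a fixed ratio $\theta=S/s$, the rate can be kept positive. Our second main result is an exact capacity formula. If the messages are equiprobable and the main channel is less noisy than the wiretapper's, with positive ordinary secrecy capacity, then the largest secure rate, as $s\to\infty$, is
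\[
\max_{P_X}\min_{P_{T|Z}}\big[I(X;Y)-I(X;T)+I(Z;T)/\theta\big],
\]
where $X$ is the input and $Y$ and $Z$ are the outputs at the decoder and the wiretapper. Under these conditions, secrecy costs no rate at all up to a threshold value of $\theta$, which is determined by a strong data processing constant.
\end{abstract}

\section{Introduction}

Wyner \cite{Wyner} showed that channel noise can take the place of a secret key. Csisz\'ar and K\"orner \cite{CK} then determined when it can do so: the secrecy capacity $\Cs$ is positive unless the wiretapper's channel is less noisy than the main channel. This rules out more than the obvious case, in which the main channel is a degraded version of the wiretapper's and the wiretapper can imitate the decoder. For example, suppose that the main channel flips a bit with probability $0.1$ and the wiretapper's channel erases it with probability $0.3$. The wiretapper cannot imitate the decoder, and yet $\Cs=0$.

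Later work has gone beyond these limits by restricting the wiretapper. Ishai, Korb, Lou and Sahai \cite{IKLS} proved that degradation is the only obstruction when the wiretapper runs in polynomial time, assuming ideal obfuscation. For binary--input channels, a construction based on indistinguishability obfuscation was given in \cite{IJLSZ}. Maurer's bounded storage model \cite{Maurer} restricts memory rather than time and gives unconditional results. Over a noiseless channel, however, it needs either a shared key \cite{DM,Vadhan} or interaction \cite{CM,DQW}. Watanabe and Oohama \cite{WO}, followed by Oohama and Santoso \cite{OS}, considered an eavesdropper who stores a compressed version of a noisy observation of a memoryless source. They related the extractable key rate to source coding with a helper. In that work, the legitimate parties already share the source, and their memory is unlimited.

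Merhav \cite{Merhav} brought finite--state machines to the wiretap channel. He proved that when the encoder and the decoder have finitely many states, secure transmission of an individual sequence takes essentially at least $\rho_{\rm LZ}/\Cs$ channel uses per symbol, $\rho_{\rm LZ}$ being its Lempel--Ziv (LZ) complexity. He also observed that the bound depends on the memory of the decoder and not on that of the encoder. The wiretapper of \cite{Merhav}, however, remembers everything that it receives. Here we ask what happens when it is a finite--state machine too, possibly a far larger one than the decoder. (Finite--state eavesdroppers of a different kind appear in Ziv's model of the cipher system; see \cite{MerhavZiv}.)

Our first main result, Theorem \ref{thm1}, is that degradation then becomes the only obstruction. For every other pair of channels, an encoder and a decoder with $s$ bits of memory defeat all wiretappers with $2^{cs}$ bits, for some $c>0$, under the maximum mutual information criterion used in \cite{Merhav}. This is an unconditional counterpart of the theorem of \cite{IKLS}, with memory in place of time. Theorem \ref{thm2} adds that the rate can be kept positive for any fixed ratio $\theta$ between the memories. Our second main result, Theorem \ref{thm3}, gives the exact capacity as a function of $\theta$. It assumes equiprobable messages, a less noisy main channel and $\Cs>0$, and so it covers Wyner's original setting. Wyner's penalty $I(X;Z)$ turns out to be replaced by the information bottleneck Lagrangian \cite{WW,TPB}, with multiplier $1/\theta$.

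Section \ref{setting} describes the model. Section \ref{results} presents the results that apply to all channels, and Section \ref{exact} presents the capacity formula. All proofs are in Section \ref{proofs}.

\section{Notation, Definitions, and Problem Setting}
\label{setting}

\subsection{Notation}

Logarithms are to the base 2, $h_2$ is the binary entropy function, $[a]_+=\max\{a,0\}$, and $X^n=(X_1,\ldots,X_n)$. The \emph{distance} between two distributions is their total variation distance.

We are given a memoryless broadcast channel with finite alphabets $\calX,\calY,\calZ$, each of size at least two. Its marginals are the \emph{main channel} $\QM(y|x)$ and the \emph{wiretapper's channel} $\QE(z|x)$. We say that $\QM$ is a \emph{degraded version} of $\QE$ if it is the cascade of $\QE$ with some channel from $\calZ$ to $\calY$. We say that $\QM$ is \emph{less noisy} than $\QE$ if $I(B;Y)\ge I(B;Z)$ for every Markov chain $B\to X\to(Y,Z)$. The capacity of $\QM$ is $\CM$, and $\Cs=\max[I(B;Y)-I(B;Z)]$, the maximum being over all such chains.

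\subsection{Definitions and Problem Setting}

An encoder is a stochastic map from a message $U\in\{0,1\}^k$ to a channel input $X^n$. A \emph{decoder with $s$ bits} has at most $2^s$ states and operates according to
\begin{equation}
v_t=f_t(y_t,\sigma_{t-1}),\qquad \sigma_t=g_t(y_t,\sigma_{t-1}),\qquad t=1,\ldots,n.
\end{equation}
Here $v_t$ is a binary string whose length, possibly zero, depends only on $t$. The concatenation of these strings is the estimate $V\in\{0,1\}^k$. A \emph{wiretapper with $S$ bits} has at most $2^S$ states and operates according to
\begin{equation}
M_t=w_t(Z_t,M_{t-1}),\qquad t=1,\ldots,n.
\end{equation}
Both initial states are fixed. The functions $w_t$ are arbitrary and are chosen with full knowledge of the code. The state is the only storage of the wiretapper, so it has no output tape.

We use two measures of leakage:
\begin{equation}
\calL(S)=\max_{\{w_t\}}I(U;M_n)\quad(U\mbox{ uniform}),\qquad\quad
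\calL^*(S)=\max_{\{w_t\}}\max_{P_U}I(U;M_n).
\end{equation}
The first is strong secrecy. The second is the maximum mutual information criterion, which is equivalent to semantic security \cite{BTV}. A wiretapper may freeze its state, so both measures cover its state at any given time. They also cover randomized wiretappers, as one sees by conditioning on the coins. We write $\Pe$ for $\Pr\{V\ne U\}$ under a uniform message, and $\Pe^*$ for the maximum error probability over all messages.

Fix $\theta\ge1$. A rate $R$ is \emph{achievable} if there are codes, one for each $s$, whose decoders have $s$ bits and for which, as $s\to\infty$,
\begin{equation}
n/s\to\infty,\qquad \liminf k/n\ge R,\qquad \Pe\to0,\qquad \calL(\theta s)\to0 .
\end{equation}
The first condition says that the transmission is long compared with the memories. Let $C(\theta)$ be the supremum of achievable rates. Define $C^*(\theta)$ in the same way with $\Pe^*$ and $\calL^*$, so that $C^*(\theta)\le C(\theta)$.

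The converse results allow any encoder. The encoders that we construct read the message sequentially and keep at most $s$ bits. The transmissions are short enough for the encoder and the decoder to store the time index as well, so both can be made time--invariant.

\section{Results}
\label{results}

We start with the question of whether secure communication is possible at all.

\begin{theorem}
\label{thm1}
(a) If $\QM$ is a degraded version of $\QE$, then every code with $k\ge1$, $\Pe\le1/2$ and a decoder with $s\ge1$ bits satisfies $\calL(s)\ge1-h_2(\Pe)$. In particular, $C(\theta)=0$ for all $\theta\ge1$.

(b) Otherwise, there is a constant $c>0$, depending only on the channels, with the following property. For all sufficiently large $s$ and all $k\le2^{cs}$, there is a code of length $n\le2^s$, whose encoder and decoder have $s$ bits, such that
\begin{equation}
\Pe^*\le2^{-cs}\qquad\mbox{and}\qquad\calL^*(2^{cs})\le2^{-cs}.
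\end{equation}
\end{theorem}

\noindent{\bf Discussion.}

\smallskip\noindent
1. \emph{The size of the wiretapper.} In terms of states, a decoder with $q$ states withstands every wiretapper with $2^{q^c}$ states. This includes all non--degraded pairs with $\Cs=0$, such as the example in the Introduction.

\smallskip\noindent
2. \emph{The source of the advantage.} By Blackwell's comparison of experiments \cite{Blackwell} (see also \cite{Buscemi}), non--degradedness means that there is a random variable which the decoder can \emph{guess} better than the wiretapper can. The wiretapper may still have more Shannon information about it. We use this variable as an address in a random table that is too long to store, and announce the address only after the table has passed. Each receiver must decide in advance which entries to keep, and this makes the probability of a correct guess the relevant quantity.

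\medskip
The rate of these codes tends to zero. When the ratio of the memories is fixed, they can be used to start a transmission of positive rate.

\begin{theorem}
\label{thm2}
If $\QM$ is not a degraded version of $\QE$, then for every $\theta\ge1$,
\begin{equation}
\max_{P_X}\left\{[I(X;Y)-I(X;Z)]_++\frac{\min\{I(X;Y),I(X;Z)\}}{4\theta+4}\right\}
\le C^*(\theta)\le C(\theta)\le\Cs+\frac{\log|\calZ|}{\theta}.
\end{equation}
In particular, $C^*(\theta)\ge\CM/(4\theta+4)>0$.
\end{theorem}

For non--degraded pairs with $\Cs=0$, both capacities are therefore of the exact order $1/\theta$. Since $C^*(\theta)$ is defined by worst--case criteria, its codes can also carry the LZ description of an individual sequence, using about $\rho_{\rm LZ}/C^*(\theta)$ channel symbols per source symbol. (The length of the description is not concealed, and the memory of the decompressor is not counted.) In the setting of \cite{Merhav}, this is below $\rho_{\rm LZ}/\Cs$ for every finite $\theta$, provided that $\rho_{\rm LZ}>0$, $\Cs>0$, and $I(X;Z)>0$ at an input that attains $\Cs$.

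\section{The Exact Capacity for a Less Noisy Main Channel}
\label{exact}

\begin{theorem}
\label{thm3}
If $\QM$ is less noisy than $\QE$ and $\Cs>0$, then for every $\theta\ge1$ the capacity for equiprobable messages is
\begin{equation}
\label{formula}
C(\theta)=\max_{P_X}\min_{P_{T|Z}}\left[I(X;Y)-I(X;T)+\frac{I(Z;T)}{\theta}\right],
\end{equation}
where $T$ has a finite alphabet and $X\to Z\to T$ is a Markov chain.
\end{theorem}

\noindent{\bf Discussion.}

\smallskip\noindent
1. \emph{Meaning of the terms.} A wiretapper that compresses its observations through the test channel $P_{T|Z}$ can hold a window of $\theta s/I(Z;T)$ symbols. Within this window, the noise protects $I(X;Y)-I(X;T)$ bits per symbol. The state with which the decoder enters the window serves as a key of at most $s$ further bits, that is, $I(Z;T)/\theta$ bits per symbol. The direct part says that a single code makes full use of this key in all windows, and for all test channels, simultaneously. It holds even if the wiretapper may view all of $Z^n$ before choosing which $\theta s$ bits to keep.

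\smallskip\noindent
2. \emph{Secrecy at no cost in rate.} As $\theta\to\infty$, $C(\theta)$ tends to $\Cs$. At the other end, let $\eta(P_X)=\sup I(X;T)/I(Z;T)$ be the strong data processing constant of the backward channel from $Z$ to $X$. By (\ref{formula}), $C(\theta)=\CM$ if and only if $\theta\,\eta(P_X)\le1$ for some input that attains $\CM$.

\smallskip\noindent
3. \emph{An example.} Let $\QM$ and $\QE$ be binary symmetric, with crossover probabilities $p<q<1/2$. The inner minimum in (\ref{formula}) is concave and symmetric in $P_X$, so the uniform input is optimal. Mrs.\ Gerber's lemma \cite{WZ} then gives
\begin{equation}
C(\theta)=\min_{0\le d\le1/2}\left[h_2\big(q(1-d)+d(1-q)\big)-h_2(p)+\frac{1-h_2(d)}{\theta}\right].
\end{equation}
This equals $\CM$ exactly when $\theta\le(1-2q)^{-2}$. For $p=0.30$ and $q=0.31$, we have $\Cs\approx0.012$, whereas the full rate $\CM\approx0.119$ is secure against a wiretapper with $6.9$ times the memory of the decoder.

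\smallskip\noindent
4. \emph{What remains open.} Our proof of the direct part uses the uniformity of the message, and we do not know whether $C^*(\theta)$ also equals (\ref{formula}). For non--degraded pairs outside Theorem \ref{thm3}, we do not have the exact capacity. No claim is made about computational efficiency.

\section{Proofs}
\label{proofs}

We use four standard facts.

\smallskip\noindent
{\bf F1} (random coding and soft covering \cite{CKbook,Hayashi}). Draw a codebook of length $N$ i.i.d.\ from $P_X$, and send a uniformly chosen codeword. At rates below $I(X;Y)$, the expected error probability is $2^{-\Omega(N)}$. At rates above $I(X;Z)$, the expected distance between the law of $Z^N$ and $P_Z^N$ is $2^{-\Omega(N)}$.

\smallskip\noindent
{\bf F2} (Wyner codes). Let $R_2>I(X;Z)$ and $R_1+R_2<I(X;Y)$. There are codes $x(i,j)$ of length $N$, with $i$ of rate $R_1$ and $j$ of rate $R_2$, such that for every $i$, and uniform $j$, both the error probability in decoding $(i,j)$ and the distance between the law of $Z^N$ and $P_Z^N$ are $2^{-\Omega(N)}$. This follows from F1 by discarding the worse half of the values of $i$.

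\smallskip\noindent
{\bf F3} (\cite{CK}). For any $U\to X^N\to(Y^N,Z^N)$, we have $I(U;Y^N)-I(U;Z^N)\le N\Cs$. If the main channel is less noisy, then $I(X;Y)-I(X;Z)$ is a non--negative concave function of $P_X$ with maximum $\Cs$, and
\[
I(U;Y^N)-I(U;Z^N)\le\sum_{t=1}^N[I(X_t;Y_t)-I(X_t;Z_t)].
\]

\smallskip\noindent
{\bf F4} (continuity of entropy \cite{CKbook}). If two distributions on at most $2^b$ points are within distance $\Delta\le1/2$, their entropies differ by at most $b\Delta+h_2(\Delta)$.

\smallskip
For a time interval $\calI$, let $Y_\calI$ be the outputs received during $\calI$, and let $U_\calI$ be the message bits whose estimates are emitted during $\calI$. These estimates are determined by $Y_\calI$ and one decoder state. Hence, by Fano's inequality,
\begin{equation}
\label{window}
H(U_\calI)\le s+I(U_\calI;Y_\calI)+\sum_i h_2(\Pr\{V_i\ne U_i\}),
\end{equation}
where the sum is over the bits of $U_\calI$. The same holds conditionally on any event.

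\subsection{Proof of Theorem \ref{thm1}}

For part (a), the wiretapper passes its observations through the degrading channel, runs the decoder until the first bit is emitted, and keeps that bit. By Fano's inequality, this gives it at least $1-h_2(\Pe)$ bits of information.

For part (b), the degraded versions of $\QE$ form a compact convex set that does not contain $\QM$. So there is a function $u(x,y)$ for which $\sum_{x,y}u(x,y)\QM(y|x)$ exceeds the maximum of the same sum over this set. Adding a constant to $u$, or multiplying it by a positive constant, preserves this property. We may therefore take $u$ to be the law of a pair $(X,A)$ on $\calX\times\calY$. With $A\to X\to(Y,Z)$, the property reads
\begin{equation}
p:=\Pr\{A=Y\}\;>\;\sum_zP(z)\max_aP(a|z)=:p'.
\end{equation}
Also, $\QM$ has two distinct rows, since otherwise it would be a degraded version of $\QE$. Thus a repetition code conveys a bit with an error probability that is exponentially small in its length. To \emph{announce} a bit means to send it in this way.

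Fix a large integer $r$. A \emph{trial} for a message bit $b$ has three steps.
\begin{enumerate}
\item The encoder draws $r$ independent copies $(X^r,A^r)$ of $(X,A)$, sends $X^r$, and keeps $A^r$. The decoder keeps $Y^r$.
\item For each address $a\in\calY^r$ in turn, the encoder draws a fair bit $B_a$ and announces it. The encoder keeps only $B_{A^r}$, and the decoder keeps only $B_{Y^r}$.
\item The encoder announces $A^r$ and $b\oplus B_{A^r}$. If $A^r=Y^r$, the decoder recovers $b$.
\end{enumerate}
Each message bit gets $\tau=\lceil rp^{-r}\rceil$ independent trials, after which its estimate is emitted. The probability that $A^r\ne Y^r$ in all of them is at most $e^{-r}$.

Consider any message distribution and any wiretapper with $S$ bits. Let $M$, $M'$ and $M''$ be its states before a trial, after step 2, and after step 3. Then
\begin{eqnarray}
I(U;M'')-I(U;M)&\stackrel{\rm(a)}{\le}&I(U;Z^r,A^r,M',b\oplus B_{A^r}|M)\nonumber\\
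&\stackrel{\rm(b)}{\le}&1-H(B_{A^r}|M,Z^r,A^r,M')\nonumber\\
&\stackrel{\rm(c)}{=}&\sum_{z\in\calZ^r}P(z)\sum_{a\in\calY^r}P(a|z)\,I(B_a;M'|M,Z^r=z)\nonumber\\
&\stackrel{\rm(d)}{\le}&S\sum_{z\in\calZ^r}P(z)\max_aP(a|z)\;=\;S(p')^r.
\end{eqnarray}
Here (a) is the data processing inequality. Step (b) holds because, given $M$, the variables $Z^r$, $A^r$, $M'$ and the table are jointly independent of $U$. Step (c) holds because, given $Z^r$, the address $A^r$ is independent of $M$, $M'$ and the table taken together. Step (d) holds because the table bits are independent given $(M,Z^r)$, so that $\sum_aI(B_a;M'|M,Z^r=z)\le H(M'|M,Z^r=z)\le S$.

Choose $0<\gamma\le1/4$ with $p'/p\le2^{-4\gamma}$. If $k,S\le2^{\gamma r}$, summation over all trials gives
\begin{equation}
\calL^*(S)\le k\tau S(p')^r\le(r+1)2^{-2\gamma r}\le2^{-\gamma r}
\end{equation}
for large $r$. In total, $2^{O(r)}$ bits are announced. With repetition length $O(r)$, all of them are received correctly except with probability $2^{-r}$, and so $\Pe^*\le ke^{-r}+2^{-r}\le2^{-\gamma r}$. Both $\log n$ and the memories of the encoder and the decoder are at most $c_1r$, for a constant $c_1$. Taking $r=\lfloor s/c_1\rfloor$ and $c=\gamma/(2c_1)$ completes the proof.

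\subsection{Proof of Theorem \ref{thm2}}

\emph{Upper bound.} Divide time into $\lceil n/N\rceil$ intervals of length at most $N=\lfloor\theta s/\log|\calZ|\rfloor$. A wiretapper can store $Z_\calI$ for any one of them, so $I(U_\calI;Z_\calI)\le\calL(\theta s)$. Summing (\ref{window}) and using F3,
\[
k\le\lceil n/N\rceil\big(s+\calL(\theta s)\big)+n\Cs+kh_2(\Pe).
\]
Now divide by $n$ and let $s\to\infty$.

\emph{Lower bound.} We deliver a seed by Theorem \ref{thm1} and then reuse it, in the manner of Nisan and Zuckerman \cite{NZ} and of the bounded storage model \cite{Vadhan}. Let $m=\lfloor s/4\rfloor$, $N=\lfloor\sqrt s\rfloor$, $\kappa=m-N$ and $d=\lceil4\theta\rceil+2$.

First, send a uniform seed $\omega=(\omega_1,\omega_2)\in{\rm GF}(2^m)^2$, using Theorem \ref{thm1}(b) with $\lceil(4/c)\log s\rceil$ in the role of $s$. This takes $s^{O(1)}$ channel uses. The leakage is at most $s^{-4}$. By Pinsker's inequality, the joint law of $\omega$ and the wiretapper's state is within $s^{-2}$ of the product of its marginals.

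Next, the encoder produces a binary \emph{stream} in rounds. In each round, it draws a uniform $A\in{\rm GF}(2^m)^d$ and appends to the stream first $A$, and then $\kappa$ message bits added modulo 2 to
\[
h_\omega(A)=\mbox{the first $\kappa$ bits of }\ \omega_2\sum_{i=1}^dA_i\,\omega_1^{d-i}.
\]
By Horner's rule, $3m$ bits suffice to hold $\omega$ and evaluate $h_\omega(A)$ as $A$ passes. We take the number of rounds to be polynomial in $s$, and large enough for the first phase to be a vanishing fraction of the transmission.

Consider any randomized machine with $S'=\theta s+O(N)$ bits that reads the stream. Suppose that its state at the start of a round is independent of $\omega$, and let $M'$ be its state after reading $A$. Two distinct arguments collide under $h_\omega$ with probability at most $2^{-\kappa}(1+d2^{-N})$. By the leftover hash lemma \cite{DORS}, the law of $(\omega,M',h_\omega(A))$ is therefore within
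\[
\tfrac12\sqrt{d2^{-N}+2^{\kappa+S'-dm}}=2^{-\Omega(N)}
\]
of the law in which the last component is uniform and independent of the others. Under the latter law, the whole round consists of uniform bits and the state is still independent of $\omega$ at its end. By induction over the rounds, we obtain:
\begin{itemize}
\item[$(*)$] For every message, if the machine starts independently of $\omega$, then replacing the stream by uniform bits moves the law of its final state by $2^{-\Omega(N)}$.
\end{itemize}

Now fix $P_X$. If $I(X;Y)>I(X;Z)$, use the code of F2 repeatedly, with $R_1$ close to $I(X;Y)-I(X;Z)$ and $R_2$ close to $I(X;Z)$. The stream supplies the indices $j$, and further message bits supply the indices $i$. Otherwise, send the stream by an ordinary code of length $N$ and rate close to $I(X;Y)$. Message bits form a fraction of the stream that tends to $1/(d+1)\ge1/(4\theta+4)$, which gives the claimed rate. The decoder needs $3m+O(N)\le s$ bits.

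Fix a message. A machine with $O(N)$ bits can read the stream, simulate the block code and the main channel, and record whether any block is decoded wrongly. Thus $(*)$ gives $\Pe^*\to0$. The block encoder, the channel $\QE$ and the wiretapper together form a machine with $\theta s+O(N)$ bits. By $(*)$ and F2, the law of $M_n$ is within $O(s^{-2})$ of a law that does not depend on the message. By F4, $\calL^*(\theta s)\to0$.

\subsection{Proof of the Converse Part of Theorem \ref{thm3}}

Let $F(P_X,P_{T|Z})$ be the bracket in (\ref{formula}), and let $F_0$ be its max--min value. The main channel is less noisy than the channel from $X$ to $T$. By F3, the function $\Psi(P_X)=I(X;Y)-I(X;T)$ is non--negative and concave, and hence so is $F(\cdot,P_{T|Z})$. The family of functions $F(\cdot,P_{T|Z})$ is closed under convex combinations, since $T$ may include a time--sharing variable. By Fan's minimax theorem \cite{Fan}, for any small $\delta>0$ we can fix one test channel such that
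\begin{equation}
\label{saddle}
F(P_X,P_{T|Z})\le F_0+\delta\qquad\mbox{for all }P_X.
\end{equation}
Below, the constants in $O(\delta)$ depend only on $|\calZ|$.

\emph{Describing a block.} Let $N=\lfloor\delta s\rfloor$. We simulate the test channel on a block $z\in\calZ^N$ by the method of types, as in \cite{BSST}. First draw the joint type of $z$ and a test channel output, and let $\hat I$ be its mutual information. By type covering \cite{CKbook}, there is a fixed list of $N^{O(1)}2^{N\hat I}$ sequences such that every sequence of the type of $z$ has this joint type with some member of the list. Apply a uniformly random permutation to the coordinates of $z$, select the first suitable member, and undo the permutation. By symmetry, the result is uniform among the sequences that have the drawn joint type with $z$. It therefore has exactly the law of the test channel output. Given the randomness used, it is specified by the joint type and the list index, which form a prefix--free description of $N\hat I+O(\log N)$ bits. Doing this independently in successive blocks defines $T^n$. Let $\Xi$ denote all the randomness used.

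\emph{Choosing windows.} Collect the blocks into groups of $K=\lceil\delta^{-2}\rceil$. We may assume that $KN$ divides $n$, by appending $O(s)=o(n)$ dummy channel uses. Consider one group. Let $I_i$ be the value of $I(Z;T)$ when $P_X$ is the type of the $i$-th input block, and give that block the budget
\[
b_i=N\delta\big(\lceil I_i/\delta\rceil+1\big)\in[N(I_i+\delta),\,N(I_i+2\delta)].
\]
By the law of large numbers, every description fits its budget with probability $1-o(1)$, uniformly in the input. The vector $G=(b_1,\ldots,b_K)$ is a function of $X^n$, and the number of its possible values is bounded independently of $s$.

Given $G=g$, cut the group greedily into windows of consecutive blocks, each with total budget at most $S'=\theta s-N\log|\calZ|-2$. Every window except the last has budget at least $\theta s(1-O(\delta))$. The number $w(g)$ of windows thus satisfies
\begin{equation}
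\label{count}
s\,w(g)\le s+\frac{1+O(\delta)}{\theta}\sum_{i=1}^Kb_i.
\end{equation}

For a fixed interval $\calI$ of blocks and a fixed value of $\Xi$, consider the following wiretapper. It buffers each block of $\calI$, replaces it by its description, and gives up if the descriptions exceed $S'$ bits in total. It has at most $\theta s$ bits, so its final state $M_\calI$ satisfies $I(U;M_\calI,\Xi)\le\calL(\theta s)$. Consequently,
\[
P(g)\,I(U;M_\calI,\Xi|G=g)\le\calL(\theta s)+H(G)=O(1).
\]
If $\calI$ is a window of $g$, then given $G=g$, the pair $(M_\calI,\Xi)$ determines $T_\calI$ with probability $1-o(1)$. Since $\calI$ has length $O(s)$, Fano's inequality yields
\begin{equation}
\label{small}
\sum_gP(g)\sum_{\calI}I(U_\calI;T_\calI|G=g)=o(s),
\end{equation}
where the inner sum is over the windows of $g$.

\emph{Summation.} Suppose that $k'$ bits are emitted during the group, and let $\epsilon'$ be the sum of $h_2(\Pr\{V_i\ne U_i\})$ over these bits. Then
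\begin{eqnarray}
k'-H(G)&\le&\sum_gP(g)\sum_\calI H(U_\calI|G=g)\nonumber\\
&\stackrel{\rm(a)}{\le}&s\,\bE w(G)+\sum_gP(g)\sum_\calI I(U_\calI;Y_\calI|G=g)+\epsilon'\nonumber\\
&\stackrel{\rm(b)}{\le}&s\,\bE w(G)+\sum_t\Psi(P_{X_t})+o(s)+\epsilon'\nonumber\\
&\stackrel{\rm(c)}{\le}&KN\big(F_0+O(\delta)\big)+s+o(s)+\epsilon',
\end{eqnarray}
where $t$ runs over the group. Step (a) uses (\ref{window}) and the concavity of $h_2$. Step (b) uses (\ref{small}), F3 with $T$ in place of $Z$, and the concavity of $\Psi$. Here F3 applies given $G=g$ because $G$ is a function of the channel input. Step (c) uses (\ref{count}), the concavity of $\Psi$ and of $I(Z;T)$ in $P_X$, and (\ref{saddle}) at the average input distribution of the group.

Since $s=O(\delta)KN$, summation over the groups gives $k(1-h_2(\Pe))\le n(F_0+O(\delta)+o(1))$. Letting $s\to\infty$ and then $\delta\to0$, we get $C(\theta)\le F_0$.

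\subsection{Two Lemmas}

For discrete random variables, let $\imath(A|B)$ denote the random variable $-\log P(A|B)$. It obeys the chain rule. By Markov's inequality, for any $\beta>0$, each of the following holds with probability at least $1-2^{-\beta}$:
\begin{align}
&\imath(A|B)\ge\imath(A|B,B')-\beta,\label{s1}\\
&\imath(B'|B)\le b+\beta,\quad\mbox{and hence}\quad\imath(A|B,B')\ge\imath(A|B)-b-\beta,\label{s2}
\end{align}
where in (\ref{s2}), $B'$ takes at most $2^b$ values.

The first lemma gives hash functions with short seeds that preserve as much randomness as their output can hold. It is a pointwise form of the extracting conductors of \cite{RR,CRVW}.

\begin{lemma}
\label{hash}
Let $1\le b\le a$ and $\beta\ge1$ be integers, and let $d=2\beta+\lceil\log a\rceil+2$. There are functions $h_\omega:\{0,1\}^a\to\{0,1\}^b$, $\omega\in\{0,1\}^d$, such that whenever $\omega$ is uniform and independent of $(A,B)$:

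(i) with probability at least $1-3b2^{-\beta}$,
\[
\imath(h_\omega(A)|B,\omega)\ge\min\{b,\imath(A|B)\}-d-\beta-1;
\]

(ii) the law of $(h_\omega(A),B,\omega)$ is within $2^{1-\beta}+\Pr\{\imath(A|B)<b+d+\beta\}$ of the law in which the first component is uniform and independent of $(B,\omega)$.
\end{lemma}

\noindent\emph{Proof.} Let $\epsilon=2^{-\beta}$ and $D=2^d$. Given sets $E_\omega\subseteq\{0,1\}^b$, call a point $x$ \emph{exceptional} if
\[
{\Pr}_\omega\{h_\omega(x)\in E_\omega\}>2^{-b}\,\bE|E_\omega|+\epsilon.
\]
We claim that the functions can be chosen so that, for every $t\ge1$ and all sets of size at most $t$, there are fewer than $Dt$ exceptional points. Choose the functions uniformly at random. There are at most $2^{3aDt}$ choices of the sets and of $Dt$ points. By Hoeffding's inequality, these points are all exceptional with probability at most $\exp(-2\epsilon^2D\cdot Dt)\le e^{-8aDt}$. The sum of $2^{3aDt}e^{-8aDt}$ over $t\ge1$ is less than one, which proves the claim.

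Now condition on $B$. For (ii), let $E_\omega$ be the set on which the law of $h_\omega(A)$ exceeds the uniform law, and take $t=2^b$. The exceptional points of probability at most $2^{-b-d-\beta}$ have total probability at most $\epsilon$, and (ii) follows.

For (i), take an integer $0\le r\le b-\beta$. Let $E_\omega$ be the set of values of $h_\omega(A)$ of probability at least $2^{-r}$, and take $t=2^r$. In the same way,
\[
\Pr\{\imath(h_\omega(A)|B,\omega)\le r,\ \ \imath(A|B)\ge r+d+\beta\}\le2^{r-b}+2\epsilon\le3\epsilon.
\]
Outside these at most $b$ events, (i) follows by taking $r=\lfloor\min\{b,\imath(A|B)\}\rfloor-d-\beta$. If this number is negative, (i) is trivial. $\Box$

\medskip
For the second lemma, fix $P_X$ and delete the letters of $\calX$ and $\calZ$ that have probability zero. For $0<\mu\le1$, define
\begin{equation}
\Phi=\max_{P_{T|Z}}[I(X;T)-\mu I(Z;T)]\in[0,I(X;Z)].
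\end{equation}
For blocks of length $N$, write $P(x)$, $Q(z)$ and $P(x|z)$ for the product extensions of $P_X$, $P_Z$ and $P_{X|Z}$. The lemma is a version of the image size bound of Ahlswede, G\'acs and K\"orner \cite{AGK}, and the proof follows their blowing--up method.

\begin{lemma}
\label{image}
For every $\delta>0$ there are $\epsilon,c>0$ such that the following holds for all large $N$. Let $\calT\subseteq\calZ^N$ be the set of sequences whose type is within $\epsilon$ of $P_Z$. If $\nu$ is a distribution on $\calZ^N$ with $\nu\le2^\alpha Q$, then the set
\[
\calB=\Big\{x:\ \sum_{z\in\calT}\nu(z)P(x|z)>2^{\mu\alpha+N(\Phi+\delta)}P(x)\Big\}
\]
satisfies $\sum_{z\in\calT}\nu(z)P(\calB|z)\le2e^{-cN}$.
\end{lemma}

\noindent\emph{Proof.} For a distribution $q$ on $\calZ$, let $q_X$ be its image under $P_{X|Z}$, and put $\varphi(q)=D(q_X\|P_X)-\mu D(q\|P_Z)$. The upper concave envelope $\bar\varphi$ of $\varphi$ equals $\Phi$ at $P_Z$, and it is continuous at this interior point. Choose $\epsilon$ so that $\bar\varphi\le\Phi+\delta/4$ within distance $\epsilon$ of $P_Z$.

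Let $Z^N$ have any law $\nu'$ supported on $\calT$, and let $X^N$, with law $\nu'_X$, be its image under $P(x|z)$. Since $X^{i-1}\to Z^{i-1}\to X_i$ is a Markov chain, the chain rule and the convexity of divergence give
\begin{equation}
\label{sl}
D(\nu'_X\|P)-\mu D(\nu'\|Q)\le\sum_{i=1}^N\bE\varphi(P_{Z_i|Z^{i-1}})\le N\bar\varphi\Big(\frac1N\sum_{i=1}^NP_{Z_i}\Big)\le N(\Phi+\delta/4).
\end{equation}

Let $\gamma=\mu\alpha+N(\Phi+\delta)$ and $\zeta=e^{-cN}$, and suppose that the conclusion fails. We have $P(\calB)\le2^{-\gamma}$, and since $\calB$ is not empty, $\gamma=O(N)$. The set $\calA=\{z\in\calT:P(\calB|z)>\zeta\}$ has $\nu(\calA)>\zeta$. Let $\calB'$ be the Hamming neighborhood of $\calB$ of radius $N\sqrt{2c}$. McDiarmid's inequality, applied to the distance from $\calB$, gives $P(\calB'|z)\ge1-\zeta$ for all $z\in\calA$. If $c$ is small enough in terms of $\delta$ and $P_X$, then $P(\calB')\le2^{N\delta/4}P(\calB)$ and $\log(1/\zeta)\le N\delta/4$. For $\nu'=\nu(\cdot|\calA)$, we then have
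\[
D(\nu'\|Q)\le\alpha+N\delta/4,\qquad D(\nu'_X\|P)\ge(1-\zeta)(\gamma-N\delta/4)-1.
\]
Substitution in (\ref{sl}) gives $N\delta/4\le\zeta\gamma+1$, which is false for large $N$. $\Box$

\subsection{Proof of the Direct Part of Theorem \ref{thm3}}

The function $\min_{P_{T|Z}}F(\cdot,P_{T|Z})$ is concave and non--negative. Mixing $P_X$ with a small multiple of an input that attains $\Cs$ therefore reduces it by an arbitrarily small amount, and by F3 it makes $I(X;Y)>I(X;Z)$. So fix such a $P_X$, and fix $\delta\in(0,1/2)$ with $3\delta<I(X;Y)-I(X;Z)$. Define $\Phi$ with $\mu=(1-2\delta)/\theta$. We show that $I(X;Y)-\Phi-3\delta$ is achievable. As $\Phi$ is continuous in $\mu$, this suffices.

\smallskip\noindent
\emph{The code.} Set
\begin{gather*}
N=\lfloor\sqrt s\rfloor,\qquad K=\lfloor\sqrt s\log s\rfloor,\qquad\beta=\lceil\log^2s\rceil,\qquad m=\lfloor(1-\delta)s\rfloor,\\
L=\lfloor N(I(X;Y)-\delta)\rfloor,\qquad\kappa=\lfloor N(I(X;Y)-\Phi-3\delta)\rfloor,\qquad K_0=\lceil s/\kappa\rceil.
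\end{gather*}
Note that $K\beta=o(s)$ and $K_0=o(K)$. A quantity is \emph{negligible} if it is at most $s^{O(1)}2^{-\beta}$, uniformly over wiretappers. An event holds \emph{with high probability} (w.h.p.) if its complement has negligible probability.

Choose a codebook $x(j)\in\calX^N$, $j\in\{0,1\}^L$, with three properties for a uniform index $J$.
\begin{itemize}
\item[(C1)] The error probability over the main channel is $2^{-\Omega(N)}$.
\item[(C2)] The law of $Z^N$ is within $2^{-\Omega(N)}$ of $Q$.
\item[(C3)] If $\pi$ is an independent uniform permutation of the $N$ coordinates, then the law of $\pi x(J)$ is at most $4(N+1)^{|\calX|}P$ pointwise.
\end{itemize}
A codebook drawn i.i.d.\ from $P_X$ has each property with probability at least $3/4$. For (C1) and (C2), use F1. For (C3), apply Markov's inequality to the fraction of codewords of each type.

Take from Lemma \ref{hash} two families, $\phi_\omega:\{0,1\}^m\to\{0,1\}^\kappa$ and $\psi_\omega:\{0,1\}^{m+L}\to\{0,1\}^m$. Their seeds have $O(\beta)$ bits. The encoder draws a uniform \emph{key}, consisting of one permutation $\pi$ and seeds $\omega_t,\omega'_t$ for $t=1,\ldots,K$. It sends the key in a header of length $\Theta(K\beta)$, using F2.

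The header is followed by $K$ frames of length $N$. Both parties keep a pool $W_t\in\{0,1\}^m$, with $W_0=0$, which absorbs every frame, much like the state of a random number generator with input \cite{BH}. For $t\le K_0$, the message part $U_t$ of frame $t$ is empty and $J_t$ consists of $L$ random bits. For $t>K_0$, $U_t$ denotes the next $\kappa$ message bits, and $J_t$ consists of
\begin{equation}
C_t=U_t\oplus\phi_{\omega_t}(W_{t-1})
\end{equation}
followed by $L-\kappa$ random bits. In both cases, the encoder sends $\pi x(J_t)$ and the pool becomes
\begin{equation}
W_t=\psi_{\omega'_t}(W_{t-1},J_t).
\end{equation}

The decoder holds the pool, the key, and the header or one frame, which is $m+o(s)\le s$ bits. The rate tends to $I(X;Y)-\Phi-3\delta$, and $n/s\to\infty$. Because the message is uniform, $J_1,\ldots,J_K$ are uniform, independent of each other, and independent of the key. Hence $\Pe\to0$ by (C1) and F2. From now on, we regard $U_t=C_t\oplus\phi_{\omega_t}(W_{t-1})$ as a function of the indices and the key.

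\smallskip\noindent
\emph{Step 1: a change of measure.} Let $Z_t$ now denote the wiretapper's observation of the whole of frame $t$. Given $\pi$, the pair $(J_t,Z_t)$ has the law $R_\pi(j,z)=2^{-L}\QE(z|\pi x(j))$. Consider instead the following law. The observation of the header is independent of the key. The blocks $Z_1,\ldots,Z_K$ are i.i.d.\ with law $Q$ and independent of both. Each $J_t$ is then drawn from $R_\pi(\cdot|Z_t)$ with fresh randomness (arbitrarily if $R_\pi(Z_t)=0$). By F2 and (C2), the distance between the two laws is negligible.

We work under the new law and condition on the observation of the header. The final state $M$ of the wiretapper is then a function of $Z^K$ with at most $2^{\theta s}$ values. The pair $(Z^K,M)$ is independent of $\pi$, and the seeds are independent of $(Z^K,J^K,\pi)$.

\smallskip\noindent
\emph{Step 2: dividing the wiretapper's memory among the frames.} Define
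\[
a_t=\log\frac{P(Z_t|Z^{t-1},M)}{Q(Z_t)},\qquad\Lambda_t=\lceil[a_t]_+\rceil,\qquad B_t=(Z^{t-1},M,\Lambda_t),
\]
and let $\alpha_t=\log\max_z[\Pr\{Z_t=z|B_t\}/Q(z)]\ge0$. By the chain rule and (\ref{s2}), $\sum_ta_t=\imath(M)\le\theta s+\beta$ w.h.p. By (\ref{s1}), $a_t\ge-\beta$ w.h.p. Since $\Lambda_t$ takes $O(N)$ values, (\ref{s2}) gives
\[
\alpha_t\le\Lambda_t+\imath(\Lambda_t|Z^{t-1},M)\le a_t+O(\beta)\qquad\mbox{w.h.p.}
\]
Therefore, w.h.p.,
\begin{equation}
\label{budget}
\mu\sum_{t=1}^K\alpha_t\le(1-2\delta)s+o(s).
\end{equation}

\smallskip\noindent
\emph{Step 3: the randomness left in one frame.} We claim that, w.h.p.,
\begin{equation}
\label{frame}
\imath(J_t|B_t,\pi)\ge\kappa-\mu\alpha_t.
\end{equation}
Let $\calG$ be the event that $Z_t\in\calT$ and $R_\pi(Z_t)\ge Q(Z_t)/2$, with $\calT$ as in Lemma \ref{image}. It holds w.h.p., by Hoeffding's inequality and (C2). Condition on $B_t$. Let $\nu\le2^{\alpha_t}Q$ be the conditional law of $Z_t$, and let $\calB$ be the corresponding set in Lemma \ref{image}. Neither depends on $\pi$, which is still uniform. For $x=\pi x(j)$, Bayes' rule gives
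\begin{equation}
\label{point}
\Pr\{J_t=j,\ \calG\,|\,B_t,\pi\}\le2^{1-L}\sum_{z\in\calT}\nu(z)\frac{\QE(z|x)}{Q(z)}
=2^{1-L}\sum_{z\in\calT}\nu(z)\frac{P(x|z)}{P(x)}.
\end{equation}
Sum this over all $j$ with $\pi x(j)\in\calB$ and average over $\pi$. By (C3) and Lemma \ref{image}, the result is at most $16(N+1)^{|\calX|}e^{-cN}$, which is negligible.

For every other $j$, the right side of (\ref{point}) is at most $2^{-r}$, where $r=L-1-N(\Phi+\delta)-\mu\alpha_t$. At most $2^{r-\beta}$ indices have $P(j|B_t,\pi)\ge2^{\beta-r}$, and those among them with $\pi x(j)\notin\calB$ contribute at most $2^{-\beta}$ to the probability of $\calG$. Thus $\imath(J_t|B_t,\pi)\ge r-\beta$ w.h.p. This implies (\ref{frame}), because $L-N(\Phi+\delta)-\kappa\ge N\delta-1$ and $\beta=o(N)$.

\smallskip\noindent
\emph{Step 4: the pool is never exhausted.} Let
\[
D_t=(M,\pi,\omega_1,\omega'_1,U_1,\ldots,\omega_t,\omega'_t,U_t),\qquad e_t=\imath(W_t|D_t),
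\]
so that $e_0=0$. The indices $J^{t-1}$ are generated from $(Z^{t-1},\pi)$ with independent randomness. Hence, given $(B_t,\pi)$, the index $J_t$ is independent of $(W_{t-1},D_{t-1},\omega_t)$. Writing $|U_t|\in\{0,\kappa\}$ for the length of $U_t$, we have w.h.p.
\begin{eqnarray}
\imath(W_{t-1},J_t|D_{t-1},\omega_t,U_t)&\stackrel{\rm(a)}{\ge}&\imath(W_{t-1},J_t|D_{t-1},\omega_t)-|U_t|-\beta\nonumber\\
&\stackrel{\rm(b)}{=}&e_{t-1}+\imath(J_t|W_{t-1},D_{t-1},\omega_t)-|U_t|-\beta\nonumber\\
&\stackrel{\rm(c)}{\ge}&e_{t-1}+\imath(J_t|B_t,\pi)-|U_t|-2\beta.
\end{eqnarray}
Here (a) is (\ref{s2}). Step (b) is the chain rule, together with the independence of $\omega_t$ from $(W_{t-1},D_{t-1})$. Step (c) is (\ref{s1}) with $B'=B_t$, together with the conditional independence just noted.

The seed $\omega'_t$ is independent of all the variables in this chain. Lemma \ref{hash}(i) and (\ref{frame}) now give, w.h.p.\ for all $t$,
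\begin{equation}
e_t\ge\min\{m,\ e_{t-1}+\kappa-|U_t|-\mu\alpha_t\}-O(\beta).
\end{equation}
Since $\alpha_t\ge0$, induction yields
\[
e_t\ge\min\{m,\ \kappa\min\{t,K_0\}\}-\mu\sum_{i\le t}\alpha_i-O(t\beta).
\]
As $\kappa K_0\ge m$, it follows from (\ref{budget}) that, w.h.p.,
\begin{equation}
\label{pool}
e_t\ge\delta s-o(s)\qquad\mbox{for all }t\ge K_0.
\end{equation}

\smallskip\noindent
\emph{Step 5: secrecy.} Let $t>K_0$. By (\ref{pool}) and (\ref{s2}), $\imath(W_{t-1}|D_{t-1},C_t)\ge\delta s-o(s)$ w.h.p., which exceeds $\kappa+O(\beta)$. The seed $\omega_t$ is independent of $(W_{t-1},D_{t-1},C_t)$. By Lemma \ref{hash}(ii), up to a negligible distance, $\phi_{\omega_t}(W_{t-1})$ is uniform and independent of $(D_{t-1},C_t)$. Up to the same distance, $U_t$ is then uniform and independent of $(M,U_1,\ldots,U_{t-1})$.

Summing over $t$ and undoing the change of measure, we find that the true law of $(U,M)$ is within a negligible distance of the product of its marginals. The pair $(U,M)$ has $O(s\log s)$ bits, so F4 gives $\calL(\theta s)\to0$. This completes the proof of Theorem \ref{thm3}.

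\end{document}
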